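\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\argmax}{\mathop{\rm argmax}}

\title{Exponential families that admit root-$n$ estimation of the policy
parameter under an arbitrary bounded baseline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask for which generalized linear models the policy parameter of a Q-function
can be estimated at the rate $n^{-1/2}$, uniformly over all measurable baseline
functions with values in a compact interval. The setting is a single stage with
a known design, an atomless covariate, a one-parameter exponential family with
its canonical link, and a linear policy component. We give a necessary and
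sufficient condition in terms of nuisance-free estimating functions. Every
infinitely divisible family satisfies it. Apart from the normal family, such a
family contains hidden multiplicative Q-functions, and a minimum $\gamma$-power
divergence estimator attains the rate. For a bounded outcome whose distribution
is not infinitely flat at both ends, the rate is attainable if and only if that
distribution has finite Fisher information for location. The restriction on the
ends cannot be dropped. In a two-arm trial with a constant effect and a bounded
outcome, uniform consistency is possible exactly when the support is infinite.
For a positive $C^2$ density on a compact interval, the minimax squared error in
that trial has the exact order $\log n/(n\log\log n)$.
\end{abstract}

\section{Introduction}\label{sec1}

Information geometry describes the elimination of a nuisance parameter as an
orthogonal projection. When the nuisance is a whole function, the projection may
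leave nothing, and it becomes a basic problem to decide when something is left,
cf.\ Amari \& Kawanabe \cite{ak} and Lindsay \cite{lindsay}. Treatment regimes
give a natural instance. A Q-function has a baseline component $f(x)$, which
describes prognosis, and a component $g(x,a,\psi)$, which determines the optimal
policy. The baseline may be very complicated, and one hopes that randomization
makes it unnecessary to learn it.

Eguchi \cite{eguchi} realized this hope for the model $Q=\exp(f+g)$. His
$\gamma$-power divergence ignores the factor $e^f$ in the fitted Q-function, so
its minimizer is consistent for $\psi$ whatever $f$ is. He also considered
Q-learning in an exponential family with natural parameter $f+g$, and noted that
maximum likelihood lacks this property in general. We study whether \emph{any}
estimator has the property in that model, and at what rate.

Earlier work suggests a narrow answer. Omitting the baseline from a randomized
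trial causes no asymptotic bias for the identity and log links, but generally
does for other links, cf.\ Gail et al.\ \cite{gail}. Among canonical links this
leaves the normal and Poisson families. For general families the available
methods estimate $f$, cf.\ Severini \& Staniswalis \cite{ss}. The closest result
known to us is that of Gao \& Hastie \cite{gh}, who treat the same outcome
model. Their error is of order $c_n^2+n^{-1/2}$, where $c_n$ is the error of the
nuisance estimates, so their root-$n$ guarantee needs $c_n=O(n^{-1/4})$. Higher
order influence functions \cite{hoif} relax such conditions by using smoothness.
The doubly robust estimators of Tchetgen Tchetgen et al.\ \cite{trr} can replace
the baseline model by a model for the treatment given the covariate and an
outcome value, but that law is not known by design. For the logistic model,
double robustness with the ordinary propensity score is impossible
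\cite{rr01,trr}.

We take a single stage with a known design and a linear $g$, and assume only
that $f$ is measurable with values in a compact interval. The answer is then
much wider than the normal and Poisson families. The root-$n$ rate holds for
every infinitely divisible family, including the gamma, negative binomial and
Tweedie families with known dispersion. For bounded outcomes that are not
infinitely flat at both ends, it holds exactly when the Fisher information for
location is finite, although the model has no location parameter. The reason
lies in the complex zeros of the moment generating function. For truncated
families with a positive $C^2$ density, we find the exact minimax order in a
two-arm trial.

Several tools are borrowed. The passage from an arbitrary function to a random
effect follows Robins \& Ritov \cite{ritov}, and estimation by tests is due to
Le Cam \cite{lecam} and Birg\'e \cite{birge}. The projection in
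Section \ref{sec3} is that of \cite{ak,lindsay} and of Bonhomme
\cite{bonhomme}. Section \ref{sec4} builds on unbiasedness identities of
Robbins \cite{robbins} and Hudson \cite{hudson}.

Section \ref{sec2} sets up the minimax problem, and Section \ref{sec3} gives the
general criterion. Section \ref{sec4} extends the $\gamma$-power method to
infinitely divisible families. Section \ref{sec5} classifies bounded outcomes
and derives the exact rate. Section \ref{sec6} draws consequences for Q-learning
and double robustness, and Section \ref{sec8} states what remains open.

\section{Framework}\label{sec2}

Let $\mu$ be a known nondegenerate probability measure on $\R$, and write
\[
M(\nu)=\int e^{\nu y}\mu(dy),\qquad \kappa=\log M,\qquad
e_\nu(y)=e^{\nu y-\kappa(\nu)}.
\]
Expectation under $e_\nu\mu$ is denoted by $\E_\nu$. We observe $n$ independent
copies of a covariate $X$, a treatment $A$ in a finite set $\mathcal A$, and an
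outcome $Y$. Given $X=x$ and $A=a$, the outcome has the law $e_\nu\mu$ with
\begin{equation}\label{model}
\nu=f(x)+\psi^\top z(x,a).
\end{equation}
The Q-function is $\kappa'(\nu)$, and the optimal policy is
$\argmax_a\psi^\top z(x,a)$. The following assumptions hold throughout.
\begin{itemize}
\item[(A1)] $X$ has a known atomless law on a Euclidean space. The treatment
probabilities $p(a|x)$ are known and bounded away from zero.
\item[(A2)] $z$ is a known bounded measurable map into $\R^d$. With
$\tilde z(x,a)=z(x,a)-\sum_{a'}p(a'|x)z(x,a')$, the matrix
$\Sigma=\E[\tilde z\tilde z^\top]$ is positive definite.
\item[(A3)] $\psi$ lies in an open ball $\Psi$, and $f$ is any measurable
function into $I=[\theta_-,\theta_+]$, where $\theta_-<\theta_+$. All values
\eqref{model} lie in a compact interval $\Theta$ interior to $\{M<\infty\}$.
\end{itemize}
The \emph{two-arm model} is the case $\mathcal A=\{0,1\}$, $p(a|x)=1/2$ and
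$z(x,a)=a$. Our object is the minimax risk
\[
R_n=\inf_{\hat\psi}\ \sup_{\psi,f}\ \E|\hat\psi-\psi|^2 .
\]
Positive constants $c,C$ may change from line to line. They depend on the known
ingredients of the model, and never on $n$ or $f$.

For a probability kernel $G(d\theta|x)$ on $I$, let $P_{\psi,G}$ be the law with
density
\[
q_{\psi,G}(x,a,y)=\int e_{\theta+\psi^\top z(x,a)}(y)\,G(d\theta|x)
\]
with respect to $P_X(dx)p(a|x)\mu(dy)$. Model \eqref{model} is the case
$G(\cdot|x)=\delta_{f(x)}$. Let $H^2=\int(\sqrt q-\sqrt{q'})^2$ be the squared
Hellinger distance. Since $H^2$ is jointly convex and $\kappa''$ is bounded on
$\Theta$,
\begin{equation}\label{lip}
H(P_{\psi,G},P_{\psi',G})\le C_1|\psi-\psi'|.
\end{equation}

\begin{definition}
Let $\eta(r)$ be the infimum of $H(P_{\psi,G},P_{\psi',G'})$ over all $G,G'$ and
all $\psi,\psi'\in\Psi$ with $|\psi-\psi'|\ge r$. The model is \emph{separated}
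if $\eta(r)>0$ for every $r>0$.
\end{definition}

\begin{proposition}\label{prop1}
For all $\psi,\psi',G,G'$,
\begin{equation}\label{twopoint}
R_n\ge\tfrac14|\psi-\psi'|^2\{1-\sqrt n\,H(P_{\psi,G},P_{\psi',G'})\}.
\end{equation}
Moreover, $R_n\to0$ if and only if the model is separated. If $\eta(r)\ge cr$
for all $r$, then $R_n=O(1/n)$.
\end{proposition}

\begin{proof}
We may restrict attention to estimators with values in $\bar\Psi$. Divide the
covariate space into $J$ cells of equal probability, and let $U_1,\dots,U_J$ be
independent uniform variables. On the $j$th cell, let $f(x)$ be the
$U_j$-quantile of $G(\cdot|x)$. With probability at least $1-n^2/J$ the
covariates fall in distinct cells. Given such covariates, the data have, after
averaging over the $U_j$, the same law as under $P_{\psi,G}^n$. Letting
$J\to\infty$, we see that the maximal risk over $f$ is at least the risk at
$P_{\psi,G}$. The two-point inequality now gives \eqref{twopoint}, because the
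total variation distance between the product laws is at most $\sqrt nH$. In
particular, $\eta(r)=0$ implies $R_n\ge r^2/4$ for all $n$.

For the upper bounds we use the Le Cam--Birg\'e theorem \cite{lecam,birge}: two
dominated convex sets of laws at Hellinger distance $H$ can be tested from $n$
observations with both error probabilities at most $e^{-nH^2/2}$. Let
$\{\psi_j\}$ be a maximal $\delta$-separated subset of $\Psi$, and put
$r_{jl}=|\psi_j-\psi_l|$. Let $\mathcal B_j$ be the set of densities within
distance $C_1\delta$ of some $P_{\psi_j,G}$. These sets are convex, and
$H(\mathcal B_j,\mathcal B_l)\ge\eta(r_{jl})-2C_1\delta$.

Test every pair. Let $D_j$ be the largest $r_{jl}$ for which $l$ is preferred to
$j$, or zero if there is no such $l$. Let $\hat\psi$ be a grid point minimizing
$D_j$. Then $|\hat\psi-\psi_j|\le D_j$ for every $j$. If $\psi_j$ is nearest to
the true $\psi$, the true law lies in $\mathcal B_j$ by \eqref{lip}. Hence, for
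any $r\ge0$,
\[
\E|\hat\psi-\psi|^2\le2\delta^2+2r^2+2\sum_{l:\,r_{jl}>r}r_{jl}^2
\exp\{-n(\eta(r_{jl})-2C_1\delta)_+^2/2\}.
\]
Under separation, fix $r>0$ and $\delta\le\min\{r,\eta(r)/(4C_1)\}$ to get
$\limsup R_n\le4r^2$. Under the linear bound on $\eta$, take $r=0$ and
$\delta=n^{-1/2}$. There are $O(m^d)$ indices $l$ with $r_{jl}\le m\delta$, so
the sum is $O(1/n)$.
\end{proof}

By \eqref{lip} and \eqref{twopoint}, we always have $R_n\ge c/n$.

\section{Nuisance-free estimating functions}\label{sec3}

Let $G_0$ be the average of $\delta_{\theta_-}$, $\delta_{\theta_+}$ and the
uniform law on $I$. Write $q_\psi=q_{\psi,G_0}$, and let $\|\cdot\|_\psi$ be the
norm of $L_2(P_{\psi,G_0})$. Since
$e^{\theta y}\le e^{\theta_-y}+e^{\theta_+y}$ for $\theta\in I$, we have
$q_{\psi,G}\le Cq_\psi$ for all $G$.

\begin{definition}
A function $\mathcal E\in L_2(P_{\psi,G_0})$ is \emph{nuisance-free at} $\psi$
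if, for almost every $x$,
\begin{equation}\label{free}
m_{\mathcal E}(x,\theta):=\sum_a p(a|x)\,
\E_{\theta+\psi^\top z(x,a)}[\mathcal E(x,a,Y)]=0
\quad\text{for all }\theta\in I.
\end{equation}
The space of these functions is denoted by $\mathcal U_\psi$.
\end{definition}

For bounded measurable $b(x,\theta)$, put
\[
Tb=q_\psi^{-1}\int b(x,\theta)\,e_{\theta+\psi^\top z}\,G_0(d\theta).
\]
Then $\langle\mathcal E,Tb\rangle_\psi=\E\int b\,m_{\mathcal E}\,dG_0$. By
dominated convergence, $m_{\mathcal E}(x,\cdot)$ is continuous for almost every
$x$. Thus $\mathcal U_\psi$ is the orthogonal complement of the range of $T$.
Let $\Pi_\psi$ be the projection onto $\mathcal U_\psi$. For a unit vector
$\xi$, define
\[
S_{\psi,G,\xi}=q_\psi^{-1}\frac{\partial}{\partial t}q_{\psi+t\xi,G}\Big|_{t=0},
\qquad
\iota=\inf_{\psi,G,\xi}\|\Pi_\psi S_{\psi,G,\xi}\|_\psi .
\]
The norm in this infimum is the largest sensitivity, in the direction $\xi$, of
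a nuisance-free estimating function of unit norm.

\begin{theorem}\label{thm1}
Under {\rm(A1)--(A3)}, $R_n=O(1/n)$ if and only if the model is separated and
$\iota>0$. Otherwise $nR_n\to\infty$.
\end{theorem}

\begin{proof}
By (A3), $\sup_{\nu\in\Theta}\E_\nu e^{c|Y|}<\infty$ for some $c>0$. Taylor's
formula and the bound $q_{\psi,G}\le Cq_\psi$ give
$\|S_{\psi,G,\xi}\|_\psi\le C$ and
\begin{equation}\label{taylor}
\Big\|\frac{q_{\psi+t\xi,G}-q_{\psi,G}}{q_\psi}-tS_{\psi,G,\xi}\Big\|_\psi
\le Ct^2,\qquad
q_{\psi+t\xi,G}\le Ce^{Ct|y|}q_\psi ,
\end{equation}
for small $t>0$, uniformly in $\psi,G,\xi$.

Suppose that the model is separated and $\iota>0$. Put
$\Delta=(q_{\psi+t\xi,G'}-q_{\psi,G})/q_\psi$. Both $q_{\psi,G}/q_\psi$ and
$q_{\psi,G'}/q_\psi$ are orthogonal to $\mathcal U_\psi$, so
\[
\|\Delta\|_\psi\ge\|\Pi_\psi\Delta\|_\psi\ge\iota t-Ct^2 .
\]
The part of $\Delta$ on $\{|y|>1/t\}$ has norm at most
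$C\|t^2y^2e^{Ct|y|}\|_\psi\le Ct^2$. On $\{|y|\le1/t\}$ both densities are at
most $Cq_\psi$. Therefore
$H(P_{\psi+t\xi,G'},P_{\psi,G})\ge c(\iota t-Ct^2)$ for small $t$. Together with
separation and the boundedness of $\Psi$, this gives $\eta(r)\ge cr$.
Proposition \ref{prop1} applies.

If the model is not separated, $R_n$ is bounded away from zero. It remains to
treat $\iota=0$. Given $0<\epsilon<1$, choose $\psi,G,\xi$ with
$\|\Pi_\psi S_{\psi,G,\xi}\|_\psi<\epsilon$. Put
$\bar G=(1-\epsilon)G+\epsilon G_0$ and $\bar S=S_{\psi,\bar G,\xi}$. Since $S$
is affine in $G$, we have $\|\Pi_\psi\bar S\|_\psi\le C\epsilon$. Hence some
bounded $b$ satisfies $\|\bar S-Tb\|_\psi\le C\epsilon$.

We may assume $\int b(x,\theta)G_0(d\theta)=0$. Indeed, centering $b$ subtracts
from $Tb$ its conditional mean given $X$, and $\bar S$ has conditional mean
zero. For small $t$, the kernel $G_t=\bar G+tbG_0$ is then a probability kernel
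with $G_t\ge\epsilon G_0/2$. Using $H^2\le\int(q-q')^2/q'$ and \eqref{taylor},
we get
\[
H^2(P_{\psi+t\xi,\bar G},P_{\psi,G_t})\le\frac2\epsilon(C\epsilon t+Ct^2)^2
\le C\epsilon t^2
\]
for small $t$, with $C$ independent of $\epsilon$. Taking
$t=c(\epsilon n)^{-1/2}$ in \eqref{twopoint} gives
$\liminf nR_n\ge c/\epsilon$. Since $\epsilon$ is arbitrary, the proof is
complete.
\end{proof}

Thus no method can achieve the uniform root-$n$ rate unless informative
nuisance-free estimating functions exist. The next two sections decide when they
do for two large classes of outcomes.

\section{$\gamma$-Power divergence}\label{sec4}

We introduce two conditions on $\mu$.
\begin{itemize}
\item[(F)] \emph{Finite Fisher information.} $\mu$ has a density $h$ that is
locally absolutely continuous on the whole line, and
$\E_\nu[(h'/h)^2]<\infty$ for $\nu\in\Theta$.
\item[(S)] \emph{Random shift.} There is a nonzero finite measure $\lambda$ with
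compact support in $\R\setminus\{0\}$ such that $\lambda*\mu=\rho\mu$, where
$\E_\nu[\rho^2]<\infty$ for $\nu\in\Theta$.
\end{itemize}
These moments are bounded over $\Theta$, by comparison with its endpoints.

\begin{proposition}\label{prop2}
Every infinitely divisible $\mu$ is normal, and so satisfies {\rm(F)}, or else
satisfies {\rm(S)}.
\end{proposition}

\begin{proof}
If $\mu$ is not normal, its L\'evy measure has a nonzero restriction $\lambda$
to a compact set that avoids $0$. Under $\mu$ we can write
$Y=Y'+\sum_{j=1}^Ns_j$, where the $s_j$ are the points of a Poisson process with
intensity $\lambda$, independent of $Y'$. Conditioning on $N$ gives the Mecke
identity
\[
\E[N\phi(Y)]=\int\E[\phi(Y+s)]\,\lambda(ds).
\]
Thus $\lambda*\mu=\rho\mu$ with $\rho(Y)=\E[N|Y]$. After tilting the joint law
by $e_\nu(Y)$, the count $N$ is Poisson with mean $\int e^{\nu s}\lambda(ds)$.
Hence $\E_\nu[\rho^2]\le\E[N^2e_\nu(Y)]<\infty$.
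\end{proof}

Under (S), the image of $\lambda(ds)\mu(dy')$ by $(s,y')\mapsto(s,y'+s)$
disintegrates as $\lambda(ds|y)\mu(dy)$, where $\lambda(\cdot|y)$ has total mass
$\rho(y)$. For bounded $\phi$,
\begin{equation}\label{shift}
\E_\nu\int\phi(s)\lambda(ds|Y)
=\iint\phi(s)e_\nu(y'+s)\lambda(ds)\mu(dy')
=\int\phi(s)e^{s\nu}\lambda(ds).
\end{equation}
So the observable measure $\lambda(ds|Y)$ acts as an outcome whose Q-function at
$s$ is
\[
Q^{(s)}_\psi(x,a)=e^{sf(x)}\,e^{s\psi^\top z(x,a)} .
\]
This is a multiplicative model in the sense of \cite{eguchi}. For fixed
$\gamma\ne0,-1$, put
\[
\varphi(r)=-\frac1\gamma\,r^{\gamma/(1+\gamma)},\qquad
r_s(x,a,\psi)=\frac{e^{(1+\gamma)s\psi^\top z(x,a)}}
{\sum_{a'}e^{(1+\gamma)s\psi^\top z(x,a')}},
\]
and let $\hat\psi_\gamma$ minimize over $\bar\Psi$ the loss
\[
L_\gamma(\psi)=\frac1n\sum_{i=1}^n\frac1{p(A_i|X_i)}
\int\varphi\big(r_s(X_i,A_i,\psi)\big)\lambda(ds|Y_i).
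\]
For the Poisson law with mean one and $\lambda=\delta_1$, we have $\rho(y)=y$,
and $L_\gamma$ is Eguchi's loss.

We also use the linear estimators
$\hat\psi_K=\Sigma^{-1}n^{-1}\sum_i\tilde z(X_i,A_i)K(Y_i)$. Since
$\E[\tilde z\{f(X)+\psi^\top z\}]=\Sigma\psi$, they satisfy
\begin{equation}\label{linear}
\E|\hat\psi_K-\psi|^2\le C\sup_{\nu\in\Theta}
\big\{(\E_\nu K-\nu)^2+n^{-1}\E_\nu K^2\big\}.
\end{equation}

\begin{theorem}\label{thm2}
Assume {\rm(A1)--(A3)}. Under {\rm(S)}, for every fixed $\gamma\ne0,-1$,
\[
\sup_{\psi,f}\E|\hat\psi_\gamma-\psi|^2=O(1/n).
\]
Under {\rm(F)}, the same holds for $\hat\psi_K$ with $K=-h'/h$. In particular,
$R_n\asymp1/n$ for every infinitely divisible family.
\end{theorem}

\begin{proof}
Under (F), the function $he_\nu$ and its derivative are integrable, so the
derivative has integral zero. This says $\E_\nu K=\nu$, and \eqref{linear}
applies.

Under (S), let $\psi$ be the true value. Write $r=r_s(X,a,\psi)$ and
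$r'=r_s(X,a,\psi')$. By \eqref{shift},
\begin{equation}\label{div}
\E L_\gamma(\psi')-\E L_\gamma(\psi)
=\E\int\sum_aQ^{(s)}_\psi(X,a)\{\varphi(r')-\varphi(r)\}\lambda(ds).
\end{equation}
This is the $\gamma$-power divergence between $Q^{(s)}_\psi$ and
$Q^{(s)}_{\psi'}$, integrated over $s$. The product $Q^{(s)}_\psi\varphi'(r)$
does not depend on $a$, and $\sum_a(r'-r)=0$. So the first-order Taylor term in
\eqref{div} vanishes. The quantities $Q^{(s)}_\psi,r,r'$ stay in a compact
subset of $(0,\infty)$, on which $\varphi''\ge c$. Also, $\log(r'/r)$ equals
$(1+\gamma)s(\psi'-\psi)^\top z$ plus a term free of $a$. Hence
\[
\sum_a(r'-r)^2\ge c\sum_ap(a|X)\log^2\frac{r'}r
\ge c\sum_ap(a|X)\{(\psi'-\psi)^\top\tilde z\}^2,
\]
and \eqref{div} is at least $c|\psi'-\psi|^2$.

Put $Z=L_\gamma-\E L_\gamma$. Each partial derivative of order at most $d+2$ of
a summand of $L_\gamma$ is bounded on $\bar\Psi$ by $C\rho(Y_i)$. The
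corresponding derivative of $Z$ thus has second moment at most $C/n$. Sobolev's
inequality on the ball gives $\E\sup_{\bar\Psi}|\nabla Z|^2\le C/n$. Finally,
\[
c|\hat\psi_\gamma-\psi|^2\le Z(\psi)-Z(\hat\psi_\gamma)
\le|\hat\psi_\gamma-\psi|\sup_{\bar\Psi}|\nabla Z|,
\]
which proves the bound. The last assertion follows from
Proposition \ref{prop2}.
\end{proof}

\section{Bounded outcomes}\label{sec5}

In this section $\mu$ has compact support. After an affine change of $Y$, the
convex hull of the support is $[0,1]$. Condition (S) cannot hold, since a shift
moves mass outside this interval.

\subsection{Fisher information}

\begin{definition}
We call $\mu$ \emph{flat} if
$\mu([0,\epsilon]\cup[1-\epsilon,1])=O(\epsilon^r)$ as $\epsilon\to0$, for every
$r>0$.
\end{definition}

Finitely supported laws, beta laws and the Cantor law are not flat. Being not
flat imposes no regularity in the interior.

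The function $M$ is entire and has at most countably many zeros. Let $B$ consist
of $0$ and all real numbers that are differences of two zeros of $M$. The key
step is the following rigidity property.

\begin{proposition}\label{prop3}
Suppose that $\mu$ is not flat and does not satisfy {\rm(F)}. Let
$v_1,\dots,v_m\in L_2(\mu)$, and let $b_1,\dots,b_m$ be real numbers with
$b_j-b_l\notin B$ for $j\ne l$. If $\sum_j\E_{\theta+b_j}v_j=0$ for all
$\theta\in I$, then every $v_j$ is constant $\mu$-almost everywhere.
\end{proposition}

\begin{proof}
\emph{Step 1: there are no poles.} Put $V_j(\zeta)=\int e^{\zeta y}v_j\,d\mu$
and $w_j=V_j/M$. The identity $\sum_jw_j(\zeta+b_j)=0$ extends from $I$ to the
complex plane. By the choice of the $b_j$, no two terms have a common pole.
Hence every $w_j$ is entire. Fix $j$ and drop the index.

\emph{Step 2: $w$ is a polynomial.} We use three classical facts, cf.\ Koosis
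\cite[Chapter III]{koosis}.
\begin{itemize}
\item[(i)] An entire quotient of two entire functions of exponential type has
exponential type.
\item[(ii)] If $F\not\equiv0$ is bounded and analytic in a closed half-plane,
then $\log|F|$ is at most the Poisson integral of its boundary values.
\item[(iii)] Let $F$ be entire of exponential type. Suppose that $\log^+|F|$ has
a finite Poisson integral on the boundary of a half-plane, and that
$\log^+|F(\zeta)|=o(|\zeta|)$ along the inner normal. Then $\log^+|F|$ is at
most that Poisson integral throughout the half-plane.
\end{itemize}
After replacing $y$ by $1-y$ if necessary, we have $\mu[0,1/R]\ge R^{-C}$ along
a sequence $R\to\infty$. Put $\phi(t)=-\log|M(it)|\ge0$. Since $M$ is bounded in
the left half-plane, (ii) gives
\begin{equation}\label{logint}
\frac1\pi\int\frac{R\,\phi(t)}{R^2+t^2}\,dt\le-\log M(-R)
\le1-\log\mu[0,1/R]\le C\log R
\end{equation}
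along this sequence.

On the imaginary axis, $\log^+|w(it)|\le C+\phi(t)$. On the real axis,
$|V(\sigma)|\le Ce^{\sigma_+}$ and $M(\sigma)\ge e^{\sigma_+-o(|\sigma|)}$,
because $0$ and $1$ belong to the support. By (i), fact (iii) applies to $w$ in
both the left and the right half-plane. Thus, for $\sigma\ne0$,
\[
\log^+|w(\sigma+i\tau)|\le C+\frac1\pi\int
\frac{|\sigma|\,\phi(t)}{\sigma^2+(\tau-t)^2}\,dt .
\]
For $0<|\sigma|\le R$, considering $|t|\le2R$ and $|t|>2R$ separately gives
\[
\int_{-R}^R\frac{|\sigma|\,d\tau}{\sigma^2+(\tau-t)^2}\le\frac{CR^2}{R^2+t^2}.
\]
By \eqref{logint}, the integral of $\log^+|w|$ over the square
$|\sigma|,|\tau|\le R$ is therefore at most $CR^2\log R$. Since $\log^+|w|$ is
subharmonic, $|w|\le R^C$ on the disc $|\zeta|\le R/2$. Cauchy's estimates along
the sequence show that $w$ is a polynomial.

\emph{Step 3: its degree $k$ is zero.} Suppose $k\ge1$. Then
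$|M(it)|\le C(1+|t|)^{-k}$, so $\mu$ has a square integrable density $h$. The
identity $wM=V$ says that $w(-d/dy)h=vh$ as distributions on $\R$. If $k=1$,
then $h'$ is $h$ times a function in $L_2(\mu)$, which is (F).

If $k\ge2$, then $h$ is bounded, so $vh\in L_2(dy)$. By Plancherel's theorem,
$h''\in L_2(dy)$. Following Lions \& Villani \cite{lv}, we integrate by parts
and then apply the Cauchy--Schwarz inequality:
\[
\int\frac{h'^4}{(h+\epsilon)^2}=3\int\frac{h'^2h''}{h+\epsilon},
\qquad\text{so}\qquad
\int\frac{h'^4}{(h+\epsilon)^2}\le9\int h''^2 .
\]
As $h$ vanishes outside $[0,1]$, letting $\epsilon\to0$ yields
$\int h'^2/h\le3\|h''\|_2$. This is again (F). Both cases contradict the
hypothesis, so $w$ is constant. By uniqueness of the Fourier transform, $v$ is
constant.
\end{proof}

\begin{theorem}\label{thm3}
Assume {\rm(A1)--(A3)}, and let $\mu$ have compact support.
\begin{itemize}
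\item[\rm(a)] If $\mu$ is not flat, then $R_n=O(1/n)$ if and only if {\rm(F)}
holds. Otherwise $nR_n\to\infty$.
\item[\rm(b)] If the support is infinite, then $R_n\to0$. If $\mu$ has a nonzero
absolutely continuous part, then $R_n=n^{-1+o(1)}$.
\item[\rm(c)] If the support is finite, then $\inf_nR_n>0$ in the two-arm model.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Sufficiency is in Theorem \ref{thm2}. Suppose that (F) fails. For a fixed
$x$, consider the $\psi$ such that $\psi^\top\{z(x,a)-z(x,a')\}\in B$ for some
pair with $z(x,a)\ne z(x,a')$. They form a countable union of hyperplanes. By
Fubini's theorem, almost every $\psi\in\Psi$ avoids this set for almost every
$x$.

Fix such a $\psi$ and let $\mathcal E\in\mathcal U_\psi$. Let $z_1,\dots,z_m$ be
the distinct values of $z(x,\cdot)$, and put
\[
v_j(y)=\sum_{a:\,z(x,a)=z_j}p(a|x)\mathcal E(x,a,y).
\]
By \eqref{free} and Proposition \ref{prop3}, for almost every $x$ the $v_j$ are
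constants with sum zero. So $\mathcal E$ has mean zero under every
$P_{\psi',G}$, and it is orthogonal to every $S_{\psi,G,\xi}$. Thus $\iota=0$,
and Theorem \ref{thm1} applies.

(b) Suppose a finite signed measure $\Delta$ on $\Theta$ annihilates
$\nu\mapsto\E_\nu K$ for every bounded $K$. Then the entire function
$y\mapsto\int e_\nu(y)\Delta(d\nu)$ vanishes on the support of $\mu$, which has
an accumulation point. So $\Delta=0$. By the Hahn--Banach theorem, $\E_\nu K$
can approximate $\nu$ uniformly on $\Theta$, and \eqref{linear} gives
$R_n\to0$.

Next, let $N_k$ be the norm of the functional $P\mapsto\int P'd\mu$ on the
polynomials of degree at most $k$ in $L_2(\mu)$. Let $K_k$ be the polynomial
that represents it. We have $\int(de_\nu/dy)\,d\mu=\nu$, and the Taylor
polynomial of $e_\nu$ has error at most $C^k/k!$ in $C^1[0,1]$. So
\eqref{linear} gives
\begin{equation}\label{pilot}
\E|\hat\psi_{K_k}-\psi|^2\le(1+N_k)^2(C^k/k!)^2+CN_k^2/n .
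\end{equation}
If $\mu$ has an absolutely continuous part, Chebyshev's inequality shows that
$|P|\le C\|P\|_{L_2(\mu)}$ on a set of Lebesgue measure at least $c$. The Remez
and Markov inequalities \cite{be} then give $N_k\le C^k$. For
$k=\lceil2\log n/\log\log n\rceil$, we have $C^k=n^{o(1)}$ and
$k!=n^{2+o(1)}$. This proves the claim.

(c) Fix $\psi\in\Psi\setminus B$. In the finite-dimensional space
$L_2(\mu)^2$, consider the span of the pairs $(e_\theta,e_{\theta+\psi})$ for
$\theta\in I$. By Proposition \ref{prop3}, its orthogonal complement is spanned
by $(1,-1)$. Choose points $\theta_j$ whose pairs form a basis of the span, and
let $G$ be uniform on them. The function
$u=\int(e_{\theta+\psi+t}-e_{\theta+\psi})\,dG$ has $\mu$-mean zero. Hence
\[
(0,u)=\sum_jd_j(e_{\theta_j},e_{\theta_j+\psi}),\qquad d_j=O(t).
\]
Integrating the first component gives $\sum_jd_j=0$. For small $t>0$, the
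measure $G'=G+\sum_jd_j\delta_{\theta_j}$ is a probability, and
$P_{\psi,G'}=P_{\psi+t,G}$. Now apply \eqref{twopoint}.
\end{proof}

The condition in (a) involves only $\mu$. It does not depend on the number of
treatments, on the effect modifiers, or on the length of $I$. The next result
shows that the exclusion of flat laws is needed.

\begin{proposition}\label{prop4}
There is a flat $\mu$ on $[0,1]$ for which {\rm(F)} fails and $R_n=O(1/n)$.
\end{proposition}

\begin{proof}
Start from $h_0(y)=\exp[-1/\{y(1-y)\}]$ on $(0,1)$ and $w_0(\zeta)=\zeta$.
Define
\[
h_j=h_{j-1}+3^{-j}h_0\cos(t_jy),\qquad
w_j(\zeta)=w_{j-1}(\zeta)(1+\zeta^2/t_j^2)^{1+\deg w_{j-1}} .
\]
Write $\partial_b=-d/dy-b$. Every derivative of $h_0$ lies in $L_2(dy/h_0)$. As
$t_j\to\infty$, the coefficients of the polynomials $w_j-w_{j-1}$ and
$w_j(\cdot\mp it_j)$ tend to zero. Also,
\[
w_j(\partial_b)(e^{\pm it_jy}h_0)=e^{\pm it_jy}w_j(\partial_b\mp it_j)h_0 .
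\]
So we can choose $t_j\ge\max(9^j,2t_{j-1})$ inductively, with $t_0=0$, such that
\[
\|w_j(\partial_b)h_j-w_{j-1}(\partial_b)h_{j-1}\|_{L_2(dy/h_0)}\le2^{-j}
\quad\text{for }|b|\le j .
\]
We also require $\|w_j-w_{j-1}\|_{C^1}\le4^{-j}$ on a fixed neighborhood of $I$.

Let $h=\lim h_j$, $w=\lim w_j$ and $\mu\propto h\,dy$. Then
$h_0/2\le h\le3h_0/2$, so $\mu$ is flat, and $w'\ge1/2$ on $I$. The functions
$K(\cdot,b)=\lim w_j(\partial_b)h_j/h$ are bounded in $L_2(\mu)$ for bounded
$b$. Integration by parts gives $\E_\nu K(Y,b)=w(\nu-b)$ for $\nu-b$ near $I$.
Hence $\xi^\top\tilde z\,K(y,\psi^\top z)$ belongs to $\mathcal U_\psi$ and has
bounded norm. Its inner product with $S_{\psi,G,\xi}$ is
\[
\E\Big[(\xi^\top\tilde z)^2\int w'(\theta)G(d\theta|X)\Big]
\ge\tfrac12\xi^\top\Sigma\xi .
\]
Thus $\iota>0$. The model is separated by Theorem \ref{thm3}(b) and
Proposition \ref{prop1}, so Theorem \ref{thm1} gives $R_n=O(1/n)$.

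Finally, the Fourier transform satisfies
$\hat h(t_j)=3^{-j}\hat h_0(0)/2+O(1/t_j)$. So $t_j|\hat h(t_j)|\to\infty$, and
$h$ is not absolutely continuous.
\end{proof}

\subsection{Exact rate for truncated families}

A density that is positive at $0$ and $1$ has jumps on the whole line, so (F)
fails. We determine the resulting loss up to constants.

\begin{theorem}\label{thm4}
Assume {\rm(A1)--(A3)}, and let $\mu$ have a strictly positive density
$h\in C^2[0,1]$. Then, for large $n$,
\[
R_n\le\frac{C\log n}{n\log\log n}.
\]
In the two-arm model the reverse inequality also holds, with a smaller constant.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Take $k=\lceil2\log n/\log\log n\rceil$. For a polynomial
$P$ of degree at most $k$, integration by parts and Nikolskii's inequality
\cite{dl} give
\[
\Big|\int P'd\mu\Big|\le C\|P\|_\infty\le Ck\|P\|_{L_2(\mu)}.
\]
By \eqref{pilot}, half of the sample yields $\tilde\psi\in\bar\Psi$ with mean
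squared error at most $Ck^2/n$. We remove one factor $k$ by using two one-sided
kernels that polynomials cannot tell apart.

In $L_2[-\frac12,\frac12]$, let $u$ be the residual of $1_{\{s>0\}}$ after
projection onto the polynomials of degree at most $k$. For odd $j$, the Legendre
polynomials satisfy
\[
\Big|\int_0^1P_j\Big|=\frac{|P_{j-1}(0)|+|P_{j+1}(0)|}{2j+1}\asymp j^{-3/2}.
\]
The squared normalized coefficients are thus of order $j^{-2}$, and
$\|u\|_2^2\asymp1/k$. Put $\chi=u/\|u\|_2^2$, so that $\|\chi\|_2\le C\sqrt k$.
Define
\[
\chi_+=\chi1_{\{s>0\}},\qquad \chi_-=-\chi1_{\{s<0\}},\qquad
m_\pm(\zeta)=\int e^{\zeta s}\chi_\pm(s)\,ds .
\]
Then $m_+(0)=1$. Since $\chi$ is orthogonal to the polynomials of degree at most
$k$, on any fixed complex disc we have
\begin{align*}
|m_+-m_-|&=\Big|\int\chi\,e^{\zeta s}ds\Big|\le C^k/k!=O(1/n),\\
|m_+-1|&=\Big|\int\chi\,(e^{\zeta s}-1)1_{\{s>0\}}ds\Big|\le Ck^{-1/2}.
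\end{align*}
The second bound uses Jackson's theorem \cite{dl}, by which a Lipschitz function
is within $C/k$ of such a polynomial. By Cauchy's estimate,
$w(\zeta)=\zeta m_+(\zeta)$ satisfies $w'=1+O(k^{-1/2})$ on bounded sets.

The distribution $\sigma_b=-\mu'-b\mu$ is a finite signed measure on $[0,1]$
with Laplace transform $(\nu-b)M(\nu)$. Let $\sigma_b^+$ and $\sigma_b^-$ be its
restrictions to $[0,\frac12]$ and $(\frac12,1]$. Set
\[
K(\cdot,b)=h^{-1}\{\sigma_b^+*(e^{-bs}\chi_+)+\sigma_b^-*(e^{-bs}\chi_-)\}.
\]
Both convolutions are supported in $[0,1]$. Young's inequality and the
convolution theorem give, for bounded $b$,
\[
\E_\nu K(Y,b)^2\le Ck,\qquad \E_\nu K(Y,b)=w(\nu-b)+O(1/n).
\]
Let $\hat\psi-\tilde\psi$ be the average of
$\Sigma^{-1}\tilde z\,K(Y,\tilde\psi^\top z)$ over the other half of the sample.
Since $\E[\tilde z\,w(f(X))]=0$, its conditional mean given $\tilde\psi$ is
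\begin{multline*}
\Sigma^{-1}\E\big[\tilde z\{w(f+(\psi-\tilde\psi)^\top z)-w(f)\}\big]+O(1/n)\\
=\psi-\tilde\psi+O(k^{-1/2}|\psi-\tilde\psi|+1/n).
\end{multline*}
Its conditional variance is $O(k/n)$. Therefore
$\E|\hat\psi-\psi|^2\le Ck/n$.

\emph{Lower bound.} Fix $\psi\in\Psi\setminus B$; constants may now depend on
it. For $\Xi\in L_2[0,2]$ and $y\in[0,1]$, define
\[
(T_b\Xi)(y)=e^bh(1)\Xi(y+1)-h(0)\Xi(y)-\int_0^1\Xi(y+s)\{e^{bs}h(s)\}'ds .
\]
Let $\mathcal T\Xi=(T_\psi\Xi,\ e^{\psi y}T_0\Xi)\in L_2(\mu)^2$. Integration by
parts gives
\begin{equation}\label{expo}
\mathcal T(e^{\theta s})=\theta M(\theta)M(\theta+\psi)\,
(e_\theta,e_{\theta+\psi}).
\end{equation}
The non-integral terms of $(T_\psi,T_0)$ act on $(\Xi(y),\Xi(y+1))$ by a matrix
with determinant $h(0)h(1)(e^\psi-1)\ne0$. The integral terms are compact
operators. So $\mathcal T$ is a Fredholm operator and has closed range. By
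\eqref{expo} and Proposition \ref{prop3}, any pair orthogonal to the range is a
multiple of $(1,-1)$.

Consequently, for $v\in C^1[0,1]$ with $\int v\,d\mu=0$, the equation
$\mathcal T\Xi=(0,v)$ has a solution with $\|\Xi\|_2\le C\|v\|_2$. Since
$h\in C^2$, the integral terms have Sobolev norm $H^1[0,1]$ at most
$C\|\Xi\|_2$. Inverting the matrix, we see that $\Xi$ is in $H^1$ on each of
$(0,1)$ and $(1,2)$. Its supremum and total variation are at most
$C\|v\|_{C^1}$.

Now take $k=\lfloor\log n/(4\log\log n)\rfloor$ and $t=c_0\sqrt{k/n}$. Let
$\ell$ be the length of $I$, and let $G$ be uniform on the points
$\theta_j=\theta_-+j\ell/k$, $0\le j\le k$. We solve the equation for
\[
v=t^{-1}\int(e_{\theta+\psi+t}-e_{\theta+\psi})\,G(d\theta),
\]
which has mean zero and bounded $C^1$ norm.

The change of variable $r=(e^{\ell s/k}-1)/(e^{2\ell/k}-1)$ maps $[0,2]$ onto
$[0,1]$, with derivative between $c$ and $C$. As a function of $r$, the product
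$e^{-\theta_-s}\Xi(s)$ has bounded variation, so its $j$th Chebyshev coefficient
is $O(1/j)$. Truncate this expansion at degree $k$ and expand in powers of
$e^{\ell s/k}$. This yields numbers $c_j$ with
\[
\Big\|\Xi-\sum_{j=0}^kc_je^{\theta_js}\Big\|_2\le Ck^{-1/2},\qquad
\sum_j|c_j|\le(Ck)^k\le n^{1/4}
\]
for large $n$. Put
$\Delta=\sum_jc_j\theta_jM(\theta_j)M(\theta_j+\psi)\delta_{\theta_j}$. By
\eqref{expo},
\[
\Big\|\int(e_\theta,e_{\theta+\psi})\,\Delta(d\theta)-(0,v)\Big\|
\le Ck^{-1/2}.
\]
Integrating the first component gives $|\Delta(I)|\le Ck^{-1/2}$. Since
$tn^{1/4}=o(1/k)$, the measure $G'=G+t\{\Delta-\Delta(I)G\}$ is a probability
for large $n$. All mixture densities are bounded below, so
\[
H(P_{\psi,G'},P_{\psi+t,G})\le Ctk^{-1/2}\le\frac1{2\sqrt n}
\]
when $c_0$ is small. By \eqref{twopoint}, $R_n\ge t^2/8$.
\end{proof}

\section{Q-learning}\label{sec6}

Table \ref{table1} applies the theorems to common outcome families. The first
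two rows follow from infinite divisibility. The zero-truncated Poisson law
satisfies (S) with $\lambda=\delta_1$. For the beta law with parameters
$(\alpha,\beta)$, condition (F) holds exactly when $\alpha,\beta>2$.

\begin{table}[ht]
\caption{Minimax squared error in the two-arm model, canonical link}
\label{table1}
\centering
\vspace{2mm}
\begin{tabular}{ll}
\hline
Generating law $\mu$ & $R_n$\\
\hline\hline
Normal, Poisson & $\asymp1/n$\\
Gamma, inverse Gaussian, negative binomial & $\asymp1/n$\\
Zero-truncated Poisson & $\asymp1/n$\\
Beta, $\min(\alpha,\beta)>2$ & $\asymp1/n$\\
Beta, $\min(\alpha,\beta)\le2$ & $n^{-1+o(1)}$, $nR_n\to\infty$\\
Uniform, normal truncated on both sides & $\asymp\log n/(n\log\log n)$\\
Bernoulli, binomial, hypergeometric & $\asymp1$\\
\hline
\end{tabular}
\end{table}

The upper bounds carry over to the value function. Let $\Gamma(x)$ be the
smallest positive gap between $\max_a\psi^\top z(x,a)$ and another value of
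$\psi^\top z(x,\cdot)$, or infinity if there is none. Assume the margin
condition $P\{\Gamma(X)\le t\}\le Ct$. The plug-in policy loses at most
$C|\hat\psi-\psi|$ in the Q-function, and it loses only where
$\Gamma(x)\le C|\hat\psi-\psi|$. Its expected regret is thus at most
$C\E|\hat\psi-\psi|^2$. Under (F) or (S) this is $O(1/n)$, without any fit of
the baseline.

The same conditions govern double robustness with the ordinary propensity score.
Under (F), put $K(y,b)=-h'(y)/h(y)-b$ and $w(\theta)=\theta$. Under (S), put
\[
K(y,b)=\int s^{-1}e^{-sb}\lambda(ds|y),\qquad
w(\theta)=\int s^{-1}e^{s\theta}\lambda(ds).
\]
In both cases $\E_\nu K(Y,b)=w(\nu-b)$ and $w'>0$.

\begin{corollary}
Assume {\rm(A1)--(A3)}. Under {\rm(F)} or {\rm(S)}, let $p^*$ be a working
propensity and $f^*$ a bounded working baseline. Then
\[
\Big\{z(X,A)-\sum_ap^*(a|X)z(X,a)\Big\}
\big\{K(Y,\psi^\top z(X,A))-w(f^*(X))\big\}
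\]
has mean zero at the true $\psi$ if $p^*=p$ or $f^*=f$.

Conversely, let $\mu$ be compactly supported and not flat, and let {\rm(F)}
fail. For almost every $\psi$, a square integrable function with mean zero at
$(\psi,f)$ for every $f$ has mean zero at every $(\psi',f)$. Thus no informative
doubly robust estimating function of finite variance exists at such a $\psi$.
\end{corollary}

\begin{proof}
The second factor has conditional mean $w(f(X))-w(f^*(X))$ given $(X,A)$. The
first factor has conditional mean zero given $X$ when $p^*=p$. This proves the
first claim.

For the converse, let $\mathcal E$ have mean zero for every $f$. Take $f$ equal
to $\theta$ on an arbitrary measurable set and to $\theta'$ elsewhere. This
shows $m_{\mathcal E}(x,\theta)=m_{\mathcal E}(x,\theta')$ almost everywhere. By
continuity in $\theta$, the function $\mathcal E$ is an element of
$\mathcal U_\psi$ plus a centered function of $X$. The proof of
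Theorem \ref{thm3}(a) gives the conclusion. A doubly robust function, evaluated
at the true propensity and a fixed working baseline, is such an $\mathcal E$.
\end{proof}

For a Bernoulli outcome, the converse recovers the known obstruction for the
logistic model \cite{rr01,trr}.

\section{Discussion}\label{sec8}

Whether an arbitrary bounded baseline can be ignored depends on more than the
mean of the outcome. Under (S), a transformed outcome has multiplicative
Q-functions, and the $\gamma$-power divergence applies. Under (F), a transformed
outcome has an additive Q-function. For bounded outcomes that are not flat,
Theorem \ref{thm3} shows that the root-$n$ rate is possible only when this
additive structure is present.

Theorem \ref{thm1} covers every one-parameter family, but we have not reduced
its criterion to an explicit condition on $\mu$ in all cases. Flat laws and
unbounded laws that satisfy neither (F) nor (S) remain unclassified.
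Proposition \ref{prop4} shows that a further mechanism occurs among them. We
have determined orders of the risk and not the best constants, so the choice of
an efficient $\gamma$ raised in \cite{eguchi} is not settled here. An unknown
dispersion parameter and several stages are also outside our results.

\end{document}
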